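\documentclass{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hf}{\widehat f}
\newcommand{\hF}{\widehat F}
\newcommand{\hphi}{\widehat\varphi}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Model Collapse at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

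\begin{abstract}
A generative model that is repeatedly refitted to $n$ of its own samples eventually collapses. Suresh, Thangaraj and Khandavally found that the time scale is linear in $n$ for several small parametric families, and suggested that collapse under maximum likelihood (ML) may be slow for rich models too. We show that the time scale is governed by the statistical complexity of the model. For any model whose log-densities form a convex cone, the number of generations needed to lose a fixed amount of entropy is at most a constant divided by a minimax risk of the model. This bound is tight whenever ML overfits by no more than that risk. It holds even from initial densities on which ML behaves almost parametrically. We then study log-concave densities on $\RR^d$, the standard nonparametric extension of the Gaussian family. From every initial density, the standard deviation in every direction decays exponentially on the time scale $n^{4/5}$ for $d=1$ and $n^{2/(d+1)}$ for $d\ge2$. These time scales are sharp up to constants for $d=1$ and $d\ge4$, and up to logarithmic factors for $d=2,3$. The limit is a point mass located, up to a vanishing error, at the initial mean.
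\end{abstract}

\section{Introduction}

The output of one generative model often becomes training data for the next. When this is repeated, the learned distribution tends to degenerate, an effect known as \emph{model collapse} \citep{shumailov,alemohammad}. How much this matters depends on how many generations it takes. \citet{suresh} studied this for discrete, Poisson and Gaussian models and for a two-component Gaussian mixture, under ML or near ML estimation. Their time scales all grow linearly with the sample size $n$, and they suggested that complex models trained close to ML might also take a very long time to collapse.

Each of their analyses tracks one or two parameters. Models used in practice are flexible enough to fit more detail whenever they are given more data. This leads to the question of this paper: \emph{how does the time to collapse depend on the richness of the model?}

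We use the same fully synthetic loop. Let $\cF$ be a class of densities, and let $f_0\in\cF$ be the model fitted to the original data. We treat $f_0$ as fixed and arbitrary. For $k=1,2,\ldots$,
\begin{equation}\label{eq:rec}
\begin{aligned}
X_{k,1},\ldots,X_{k,n}&\sim\text{iid }f_{k-1}&&\text{(sample)},\\
f_k&\in\arg\max_{f\in\cF}\ \sum_{i=1}^n\log f(X_{k,i})&&\text{(train)}.
\end{aligned}
\end{equation}

As an illustration, let $\cF$ be the log-concave densities on $\RR$ and let $f_0$ be uniform on an interval. The ML estimator adapts to such a simple density \citep{kgs}, and the first generation loses only $(\log n)^{O(1)}/n$ nats of entropy on average. Extrapolating would predict collapse after roughly $n$ generations, as in the Gaussian model. We prove that it takes order $n^{4/5}$. This is the reciprocal of the minimax risk of the whole class. In the long run the loop overfits at the worst-case rate, however easy its starting point is.

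\subsection{Our contributions}

\begin{itemize}
\item We prove a general law for models whose log-densities form a convex cone (Theorem~\ref{thm:general}). Up to constants, the time to reach a given entropy deficit is at least the reciprocal of the worst-case overfitting of ML, and at most the reciprocal of a minimax risk of the model. The upper bound is the main point. It needs no smoothness, no bound on the dimension of the model, and no description of the fitted densities.
\item For log-concave densities on $\RR^d$, the expected time for the standard deviation to shrink by a small factor $\epsilon$ is of order
\[
n^{4/5}\log(1/\epsilon)\quad(d=1),\qquad\qquad n^{2/(d+1)}\log(1/\epsilon)\quad(d\ge2),
\]
for every initial density and in every direction (Theorem~\ref{thm:lc} and Corollary~\ref{cor:lc}). The upper and lower bounds match up to constants, except for powers of $\log n$ when $d=2,3$. Thus surviving $k$ generations in dimension $d\ge4$ requires order $k^{(d+1)/2}$ samples per generation. This is so even if the initial density is Gaussian.
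\item The log-concave process converges to a point mass whose distance from the initial mean tends to zero as $n\to\infty$. In the Gaussian model the limit point varies from run to run as much as the original data did. Here that diversity is lost as well.
\end{itemize}

\subsection{Related works}

The closest work is \citet{suresh}, whose Gaussian bound $\Pr(\Sigma_k>\epsilon)\le(\sigma_0/\epsilon)e^{-k/(4n-1)}$ is the prototype for Theorem~\ref{thm:lc}(a). Earlier rates for Gaussian and discrete models are in \citet{bertrand} and \citet{seddik}. Since then, \citet{jangjoo} have studied the loop for finite-dimensional exponential families, and \citet{riis} for $n$-gram models. For accumulating data, \citet{barzilai} proved stability under parametric regularity conditions, and constructed special families that collapse arbitrarily quickly. We know of no earlier work that determines the collapse time of \eqref{eq:rec} for a standard nonparametric class, or that bounds it by a minimax risk. Appendix~\ref{app:related} discusses further work and credits the tools that we borrow.

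Section~\ref{sec:setting} gives the setting and the basic inequality. Sections~\ref{sec:general} and~\ref{sec:apps} state the results, and the appendices contain the proofs.

\section{Problem setting}\label{sec:setting}

\subsection{Conic models}

Densities are taken with respect to a $\sigma$-finite measure $\mu$ on a space $\mathcal X$. We write $F$ for the distribution with density $f$, $Fg=\int g\,dF$, and $H(f)=-F\log f$ for the entropy. The empirical distribution of the current sample is $P_n$.

\begin{defn}
Let $\cC$ be a set of measurable functions $\mathcal X\to[-\infty,\infty)$ that contains the real constants and is closed under addition and under multiplication by positive numbers. The associated \emph{conic model} is
$\cF=\{e^\varphi:\varphi\in\cC,\ \int e^\varphi d\mu=1\}$.
\end{defn}

In other words, the model is closed under changing the temperature and under taking products of experts. Examples include discrete distributions, Gaussians, log-linear models, monotone densities and log-concave densities.

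We assume throughout that each $f\in\cF$ is bounded and has $\int\sqrt f\,d\mu<\infty$. We also assume that the ML estimator exists, in the following standard form. For $n$ samples from any $f\in\cF$, the functional $P_n\varphi-\int e^\varphi d\mu$ almost surely has a maximizer $\hphi$ over $\cC$, chosen measurably. Optimizing over additive constants shows that $\hf=e^{\hphi}$ is a density, so it maximizes the likelihood over $\cF$.

\subsection{Entropy, overfitting and drift}

Consider one generation, with samples from $f$ and fitted density $\hf$. Define the \emph{overfitting} and its worst-case mean by
\[
\Lambda=P_n\log\frac{\hf}{f}\ge0,\qquad\qquad\overline\Lambda_n=\sup_{f\in\cF}\EE_f\Lambda .
\]

\begin{lemma}\label{lem:key}
In a conic model, the following statements hold almost surely.
\begin{enumerate}
\item[(i)] $\hF\psi\ge P_n\psi$ for every $\psi\in\cC$ with $\hF e^\psi<\infty$.
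\item[(ii)] $H(\hf)=-P_n\log f-\Lambda$.
\item[(iii)] Let $\psi\in\cC$ be real-valued and bounded above. For every $g$ with $|g|\le1/2$ and $\psi+g\in\cC$,
\begin{equation}\label{eq:key}
\Lambda+(\hF-P_n)\psi\ \ge\ (P_n-F)g-\Var_F(g).
\end{equation}
\end{enumerate}
\end{lemma}

By (ii), the expected entropy lost in one generation is exactly $\EE_f\Lambda$. This quantity depends strongly on $f$, and the densities $f_k$ are hard to describe. Inequality \eqref{eq:key} avoids this difficulty. The function $g$ may be chosen after seeing the sample. It has to be an admissible perturbation of a fixed reference $\psi$, but \emph{not} of $\log f$. So whenever noise could have been fitted near $\psi$, either entropy is lost or the mean of $\psi$ increases. For bounded $\psi$, the total increase of the second kind is bounded.

\subsection{Rate of model collapse}

When $\mu$ is a probability measure, we measure collapse by the entropy deficit $D_k=-H(f_k)=\KL(F_k\|\mu)\ge0$. For a uniform density, a deficit of $a$ means that the support has measure $e^{-a}$. For $a>D_0$, the time to collapse to level $a$ is
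\[
T(a)=\min\{k:\EE D_k>a\}.
\]
On $\RR^d$ we follow \citet{suresh} and measure collapse by the standard deviation.

\section{General recursive training processes}\label{sec:general}

Let $\mu$ be a probability measure. A \emph{symmetric submodel} is a pair $(\psi,\cG)$ with $\psi+\cG\subset\cC$. Here $|\psi|\le1$, and $\cG=-\cG$ is a nonempty compact convex set of functions bounded by $1/2$, lying in a finite-dimensional space. The submodel is used only in the analysis. It may depend on $n$, and its dimension is unrestricted.

For a probability measure $P$ and $g\in\cG$, let $dP_g=e^g\,dP/Pe^g$. Let
\[
R_n(P)=\inf_{\widetilde P}\ \sup_{g\in\cG}\ \EE_{P_g}\,d_{\mathrm H}^2(\widetilde P,P_g)
\]
be the minimax risk of this family from $n$ samples, where $d_{\mathrm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The process may abandon parts of $\mathcal X$, so we need a risk that does not come from one small region alone. Let $Q_A$ have density proportional to $e^\psi1_A$, and put
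\[
\underline R_n(\delta)=\inf_{A:\ \mu(A)\ge\delta}R_n(Q_A).
\]
This is the minimax risk of the submodel after conditioning on the easiest set of measure at least $\delta$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that, for every conic model on a probability space, every symmetric submodel, every $n$, every $f_0\in\cF$ and every $a>D_0$,
\[
\frac{a-D_0}{\overline\Lambda_n}\ \le\ T(a)\ \le\ \frac{C(a+1)e^{4a}}{\underline R_n(e^{-4a}/4)} .
\]
In particular, for fixed $D_0$ and $a$, if $\overline\Lambda_n$ and $\underline R_n(e^{-4a}/4)$ are both of order $r_n$, then $T(a)$ is of order $1/r_n$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. We maximize the right side of \eqref{eq:key} over $\cG$ and show that its mean is at least a constant times $R_n(F)$. We then show that $R_n(F)$ is at least a constant times $\underline R_n$ for every $F$ that has not yet collapsed, however irregular $F$ is.

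\section{Applications}\label{sec:apps}

\subsection{Discrete and monotone distributions}

Fix $D_0<a$ and let $\delta=e^{-4a}/4$. Constants in this subsection may depend on these numbers.

Consider all distributions on $m$ symbols, with $\mu$ uniform and $2/\delta\le m\le n$. Bounding $\KL$ by $\chi^2$ gives $\overline\Lambda_n\le(m-1)/n$. Take $\psi=0$ and $\cG=[-1/2,1/2]^m$. The classical minimax bound for nearly uniform distributions on at least $\delta m$ symbols gives $\underline R_n(\delta)\gtrsim m/n$. Hence $T(a)\asymp n/m$. This agrees with the finding of \citet{suresh} that a symbol survives for about as many generations as it has occurrences.

Next let $\mu$ be Lebesgue measure on $[0,1]$. Fix a smooth function $b$ such that
\begin{equation}\label{eq:bump}
b>0\text{ on }(0,1),\qquad b=0\text{ elsewhere},\qquad|b|,|b'|,|b''|\le1 .
\end{equation}
For $m\ge8/\delta$ and $\eta\le1/2$, let $\cG$ consist of the functions $g_t(x)=\eta\sum_{j=0}^{m-1}t_jb(mx-j)$ with $t\in[-1,1]^m$. A set $A$ with $\mu(A)\ge\delta$ meets at least $\delta m/2$ of the $m$ cells in measure at least $\delta/(2m)$. Keep $\lfloor\delta m/4\rfloor$ of these cells and set $t_j=0$ on all others. Then $g_t$ vanishes on a set whose $Q_A$-measure is bounded below, so $\Var_{Q_A}(g_t)\asymp Q_Ag_t^2\asymp\eta^2|t|^2/m$. Assouad's lemma \citep{tsybakov}, with \eqref{eq:equiv} below, gives
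\[
\underline R_n(\delta)\gtrsim\min(\eta^2,m/n).
\]
For bounded non-increasing densities, where ML is Grenander's estimator, take $\psi(x)=-x$, $\eta=1/m$ and $m\asymp n^{1/3}$. Theorem~\ref{thm:general} gives $T(a)=O(n^{2/3})$. For log-concave densities on $[0,1]$, take $\psi(x)=-x^2/2$, $\eta=1/m^2$ and $m\asymp n^{1/5}$. Together with Lemma~\ref{lem:over} below, this gives $T(a)\asymp n^{4/5}$.

\subsection{Log-concave model}

For log-concave densities we can follow the process all the way to its limit, in every dimension. Let $\mu$ be Lebesgue measure on $\RR^d$, and let $\cC$ be the upper semicontinuous concave functions. For $n\ge d+1$, the ML estimator almost surely exists and is unique. It is affine equivariant, and its support is the convex hull of the sample \citep{css,dss}. It has no tuning parameters.

Let $M_k$ be the mean of $f_k$. For $u\in\RR^d$, let $\Sigma_k(u)$ be the standard deviation of $\langle X,u\rangle$ under $f_k$, and write $\sigma_0(u)=\Sigma_0(u)$. Define
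\[
\tau=\begin{cases}n^{4/5}&d=1,\\ n^{2/(d+1)}&d\ge2,\end{cases}
\qquad\qquad
\ell=\begin{cases}1&d=1\text{ or }d\ge4,\\ \log n&d=2,3.\end{cases}
\]
The minimax squared Hellinger risk of this model is of order $1/\tau$, up to at most a logarithmic factor \citep{ks,kdr}.

\begin{theorem}\label{thm:lc}
There are positive constants $c,C,n_0$, depending only on $d$, such that the following hold for all $n\ge n_0$, all log-concave densities $f_0$ and all $k\ge0$.
\begin{enumerate}
\item[(a)] For every $u\in\RR^d$ and $\epsilon>0$,
\[
\epsilon^2\Pr(\Sigma_k(u)>\epsilon)\ \le\ \EE\,\Sigma_k(u)^2\ \le\ C\sigma_0(u)^2\exp\Big\{-\frac{ck}{\tau\ell^6}\Big\}.
\]
\item[(b)] For every $\epsilon\in(0,1)$,
\[
\Pr\big(\Sigma_j(u)\le\epsilon\sigma_0(u)\text{ for some }j\le k\text{ and some }u\ne0\big)\ \le\ C\,\frac{1+k\ell/\tau}{\log(1/\epsilon)} .
\]
\end{enumerate}
\end{theorem}

For $d=1$, part (a) comes from \eqref{eq:key}: with probability bounded below, a generation reduces either the entropy or the log-variance by order $n^{-4/5}$. For $d\ge2$ we use the erosion of the support instead. A flat face can recede very slowly in a single generation, so we prove contraction over blocks of generations. The proofs are in Appendices~\ref{app:lc}--\ref{app:multi}.

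\begin{corollary}\label{cor:lc}
Let $T_-(\epsilon)$ be the first $k$ at which $\Sigma_k(u)\le\epsilon\sigma_0(u)$ for some $u\ne0$, and let $T_+(\epsilon)$ be the first $k$ at which this holds for all $u$. With constants depending only on $d$, for $n\ge n_0$ and $0<\epsilon\le c$,
\[
c\,\frac{\tau}{\ell}\log\frac1\epsilon\ \le\ \EE T_-(\epsilon)\ \le\ \EE T_+(\epsilon)\ \le\ C\tau\ell^6\log\frac1\epsilon .
\]
Moreover, $F_k$ almost surely converges weakly to the point mass at a random point $M_\infty$, and
\[
c\,\frac{\tau}{n\ell}\,\sigma_0(u)^2\ \le\ \EE\langle M_\infty-M_0,u\rangle^2\ \le\ C\,\frac{\tau\ell^6}{n}\,\sigma_0(u)^2 .
\]
\end{corollary}

For $d=1$, the root mean square distance from the limit to the initial mean is therefore of order $\sigma_0n^{-1/10}$. Under Gaussian ML, the corresponding mean square is $\sum_k\sigma_0^2(1-1/n)^k/n=\sigma_0^2$. Pooling many independent collapsed Gaussian models recovers the original variance. Pooling collapsed log-concave models recovers only a vanishing fraction of it.

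\section{Discussion}

Exact likelihood maximization does not by itself make the time to collapse linear in $n$. In a conic model, the freedom that makes estimation hard also forces entropy out of the loop. For the log-concave model, more data delays collapse only by a power of $n$, and this power tends to zero as the dimension grows.

Several questions remain open. We have not removed the logarithmic gap for $d=2,3$, and our constants are not explicit in $d$. Theorem~\ref{thm:general} concerns expected entropy, and we have not optimized its dependence on $a$. Finally, Lemma~\ref{lem:key}(ii) uses only closure under temperature changes, but \eqref{eq:key} uses convexity. Our upper bounds therefore do not cover neural networks of fixed width.

\appendix

\section{Related work}\label{app:related}

Much of the literature asks when retaining or adding real data prevents collapse \citep{gerst,barzilai,turgeman}. \citet{kanabar} give minimax bounds for recursive estimation of discrete distributions. In our work the minimax risk is that of the ordinary iid problem, and it serves as a lower bound on the speed of collapse. \citet{shi} observed a steady decline of entropy in recursively trained diffusion models. \citet{khelifa} describe a different mechanism for such models, caused by truncating the sampler.

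We use several ideas from statistics. For log-concave densities, Lemma~\ref{lem:key}(i) and (ii) are known first-order conditions \citep{dss}, and the consequence $\KL(\hF\|F)\le\Lambda$ is used by \citet{kgs} and \citet{feng}. The quantity $W_n$ below is a version of the offset complexity of \citet{liang}. The case $d\ge4$ of Lemma~\ref{lem:over} adapts the level-set method of \citet{carpenter} and \citet{kdr}, together with the device of averaging $\hf$ with $f$ \citep{bm}.

The exponent $2/(d+1)$ is familiar from convex hull peeling, where $n$ uniform points in a convex body have order $n^{2/(d+1)}$ convex layers \citep{dalal,calder}. Peeling is closely related to \eqref{eq:rec} for uniform densities on convex bodies, and it motivated Appendix~\ref{app:multi}. The loss of mean width in a single random convex hull was studied by \citet{schneider}. In our process the density inside the hull also changes at every step, and the support need not be comparable to the covariance ellipsoid.

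\section{Analysis for conic models}\label{app:general}

In this appendix, $c$ and $C$ denote positive absolute constants.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $0<t\le1$, comparing $\hphi$ with $\hphi+t\psi\in\cC$ gives $P_n\psi\le\hF(e^{t\psi}-1)/t$. The integrand decreases to $\psi$ as $t\downarrow0$, which proves (i).

The function $t\mapsto tP_n\hphi-\int\hf^{\,t}d\mu$ on $(0,\infty)$ is maximal at $t=1$. It is differentiable there, since $\hf$ is bounded and $\hf^{1/2}$ is integrable. Hence $\hF\log\hf=P_n\log\hf$, which is (ii).

Combining this equality with (i) for the function $\log f$ gives
\[
\KL(\hF\|F)=\hF\log\hf-\hF\log f\le P_n\log\hf-P_n\log f=\Lambda .
\]
The Gibbs variational inequality then gives $\hF g\le\Lambda+\log Fe^g$. Since $|g-Fg|\le1$ and $e^y\le1+y+y^2$ for $y\le1$, we have $\log Fe^g\le Fg+\Var_F(g)$. Finally, (i) applied to $\psi+g$ yields
\[
(\hF-P_n)\psi\ \ge\ P_ng-\hF g\ \ge\ (P_n-F)g-\Var_F(g)-\Lambda .\qedhere
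\]
\end{proof}

Write $\|g\|_P^2=\Var_P(g)$. For $g,g'\in\cG$ we have $e^{-1}\le dP_g/dP\le e$. The function $v=\log(dP_g/dP_{g'})$ is bounded by $2$ and differs from $g-g'$ by a constant, so $d_{\mathrm H}^2(P_g,P_{g'})\ge cPv^2\ge c\|g-g'\|_P^2$. By Taylor's theorem, $\KL(P_g\|P_{g'})=\frac12\Var_{P_{g''}}(g-g')$ for some $g''$ on the segment from $g$ to $g'$. Therefore
\begin{equation}\label{eq:equiv}
c\|g-g'\|_P^2\le d_{\mathrm H}^2(P_g,P_{g'})\le\KL(P_g\|P_{g'})\le C\|g-g'\|_P^2 .
\end{equation}
We also note that $t(g-g')\in\cG$ for $0\le t\le1/2$. For $n$ samples from $P$, define
\[
W_n(P)=\EE\sup_{g\in\cG}\big\{(P_n-P)g-\|g\|_P^2\big\}\ge0 .
\]

\begin{lemma}\label{lem:offset}
For every probability measure $P$, $W_n(P)\ge cR_n(P)$.
\end{lemma}

\begin{proof}
Fix $g^*\in\cG$ and put $P^*=P_{g^*}$. Let $Y_1,\ldots,Y_n$ be iid from $P^*$, with empirical distribution $P_n^*$. Let $\widehat g$ maximize $P_n^*g-\log Pe^g$ over $\cG$. Its optimality gives
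\begin{equation}\label{eq:basic}
K:=\KL(P^*\|P_{\widehat g})\le(P_n^*-P^*)(\widehat g-g^*).
\end{equation}
Since $P\ge e^{-1}P^*$, we can write $P\otimes P=e^{-2}P^*\otimes P^*+(1-e^{-2})\nu$, where $\nu$ is a probability measure invariant under swapping the coordinates. Independently for each $i$, let $(X_i,X_i')$ equal $(Y_i,Y_i')$ with probability $e^{-2}$, where $Y_i'$ is a fresh draw from $P^*$. Otherwise draw it from $\nu$. Then $(X_i)$ and $(X_i')$ are two independent samples from $P$, with empirical distributions $P_n$ and $P_n'$, and
\[
\EE[(P_n-P_n')g\mid Y_1,\ldots,Y_n]=e^{-2}(P_n^*-P^*)g .
\]
By Jensen's inequality and $\cG=-\cG$,
\[
\EE\sup_{g\in\cG}\big\{e^{-2}(P_n^*-P^*)g-2\|g\|_P^2\big\}
\le\EE\sup_{g\in\cG}\big\{(P_n-P_n')g-2\|g\|_P^2\big\}\le2W_n(P).
\]
Substitute $g=t(\widehat g-g^*)$ on the left. By \eqref{eq:equiv} and \eqref{eq:basic}, $(e^{-2}t-Ct^2)\EE K\le2W_n(P)$. A small absolute $t$ gives $\EE K\le CW_n(P)$. So the estimator $P_{\widehat g}$ has risk at most $CW_n(P)$ for every $g^*$.
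\end{proof}

The next lemma compares $P$ with a measure that it dominates. It assumes no upper bound on $P$, which matters because $f_k$ may be very large on small sets.

\begin{lemma}\label{lem:mono}
If $P,Q$ are probability measures and $P\ge\alpha Q$ for some $\alpha\in(0,1]$, then $R_n(P)\ge c\alpha R_n(Q)$.
\end{lemma}

\begin{proof}
Put $q(g)=\sqrt\alpha\,\|g\|_Q$. Since $\|g\|_P^2=\min_yP(g-y)^2$, we have $q(g)\le\|g\|_P$. Call a set $r$-separated if its pairwise distances exceed $r$.

We use the following theorem of \citet{lecam} and \citet{birge}. Suppose that $n\epsilon^2\ge1$ and that, for all $r\ge\epsilon$, each Hellinger ball of radius $r$ in a family can be covered by $e^{Kn\epsilon^2}$ balls of radius $r/2$. Then the minimax squared Hellinger risk is at most $C_K\epsilon^2$. By \eqref{eq:equiv}, and by halving the radius a bounded number of times, there is an absolute $C_0$ with the following property:
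\begin{quote}
If $n\epsilon^2\ge1$ and, for all $r\ge\epsilon$, every $r/2$-separated subset of a ball of radius $r$ in $(\cG,\|\cdot\|_Q)$ has at most $e^{2n\epsilon^2}$ elements, then $R_n(Q)\le C_0\epsilon^2$.
\end{quote}

First suppose that $R_n(Q)\le2C_0/n$. Let $\Delta=\max_{\cG}\|g\|_Q$. The constant estimator $Q$ shows that $R_n(Q)\le C\Delta^2$. By scaling, there is $g\in\cG$ with $\|g\|_P^2=\min(\alpha\Delta^2,1/n)$. The two-point bound for $P$ and $P_g$ gives $R_n(P)\ge c\|g\|_P^2\ge c\alpha R_n(Q)$.

Otherwise, put $\epsilon^2=R_n(Q)/(2C_0)>1/n$. Then some ball, with center $g_0\in\cG$ and radius $r\ge\epsilon$, has an $r/2$-separated subset with more than $e^{2n\epsilon^2}$ elements. Apply the map $g\mapsto\epsilon(g-g_0)/(2r)$ and put $\eta=\sqrt\alpha\,\epsilon/2$. We obtain $U\subset\cG$ with
\[
|U|>e^{2n\epsilon^2},\qquad q(u)\le\eta,\qquad q(u-u')>\eta/2\quad\text{for distinct }u,u'\in U.
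\]
The diameter of $U$ in $\|\cdot\|_P$ may be large. We now construct an equally large separated set of small diameter.

Let $S\subset\cG$ be a maximal $16\eta$-separated set for $\|\cdot\|_P$, and let $N\subset\cG$ be a maximal $8\eta$-separated set for $q$. Both are finite. For $s\in S$, choose $z(s)\in N$ with $q(s-z(s))\le8\eta$, and define
\[
\widetilde s=z(s)+\frac{s-z(s)}{64}\in\cG,\qquad\text{so that}\qquad q(\widetilde s-z(s))\le\eta/8 .
\]
Consider the points $(\widetilde s+u)/2\in\cG$ for $s\in S$ and $u\in U$. For distinct pairs $(s,u)$ and $(s',u')$ there are three cases.
\begin{itemize}
\item If $z(s)\ne z(s')$, their $q$-distance exceeds $(8\eta-\eta/4-2\eta)/2>\eta/8$.
\item If $z(s)=z(s')$ and $u\ne u'$, their $q$-distance exceeds $(\eta/2-\eta/4)/2=\eta/8$.
\item If $z(s)=z(s')$ and $u=u'$, their $\|\cdot\|_P$-distance is $\|s-s'\|_P/128>\eta/8$.
\end{itemize}
So these $|S||U|$ points are $\eta/8$-separated for $\|\cdot\|_P$. The $|S|$ balls of radius $16\eta$ centered in $S$ cover $\cG$, so one of them contains at least $|U|$ of the points.

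Multiply the points in that ball by a small absolute constant. By \eqref{eq:equiv}, the corresponding measures $P_g$ have pairwise divergences at most $\epsilon^2/4$ and pairwise Hellinger distances at least $c\eta$. By Fano's inequality, any test among them has average error probability at least
\[
1-\frac{n\epsilon^2/4+\log2}{2n\epsilon^2}\ge\frac12 .
\]
Hence $R_n(P)\ge c\eta^2\ge c\alpha R_n(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:key}(ii), $\EE D_k\le D_0+k\overline\Lambda_n$. This gives the lower bound.

For the upper bound, take the supremum over $g\in\cG$ in \eqref{eq:key} and use Lemma~\ref{lem:key}(ii) again. This gives
\begin{equation}\label{eq:drift}
\EE[D_{j+1}+F_{j+1}\psi\mid f_j]\ \ge\ D_j+F_j\psi+W_n(F_j).
\end{equation}
Suppose that $D_j\le2a$, and let $A=\{f_j\ge1/2\}$. Then $F_j(A)\ge1/2$. Applying the data processing inequality to the partition $\{A,A^c\}$, we get
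\[
2a\ge F_j(A)\log\frac1{\mu(A)}-\log2,\qquad\text{so}\qquad\mu(A)\ge\delta:=e^{-4a}/4 .
\]
The density of $Q_A$ is at most $(e^2/\delta)1_A\le(2e^2/\delta)f_j$. Lemmas~\ref{lem:offset} and~\ref{lem:mono} now give $W_n(F_j)\ge c\delta\underline R_n(\delta)$.

Let $k<T(a)$. For every $j\le k$ we have $\EE D_j\le a$, and so $\Pr(D_j\le2a)\ge1/2$. Summing \eqref{eq:drift} over $j<k$ and using $|\psi|\le1$, we obtain
\[
a+2\ \ge\ \sum_{j<k}\EE W_n(F_j)\ \ge\ ck\delta\underline R_n(\delta).
\]
Thus $T(a)\le1+C(a+2)/(\delta\underline R_n(\delta))$. The first term can be absorbed because $\underline R_n(\delta)\le2$.
\end{proof}

\section{Analysis for the log-concave model}\label{app:lc}

From now on, $c$ and $C$ depend only on $d$, and $n$ is large in terms of $d$. For $d\ge2$ we put $\gamma=(d-1)/(d+1)$. A density is isotropic if it has mean zero and identity covariance.

\subsection{Auxiliary results}

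Every isotropic log-concave density satisfies \citep{lv,ks}
\begin{equation}\label{eq:envelope}
f(x)\le Ce^{-c|x|}\ \text{ for all }x,\qquad\qquad f(x)\ge c\ \text{ for }|x|\le c .
\end{equation}
Entropy is at least $-\log\|f\|_\infty$, and Gaussians maximize it for a given covariance. So any log-concave $f$ with covariance $V$ satisfies
\begin{equation}\label{eq:entdet}
\big|H(f)-\tfrac12\log\det V\big|\le C .
\end{equation}
Let $x_0$ be a mode of $f$, let $X\sim f$, and put $J=\log\|f\|_\infty-\log f(X)\ge0$. By log-concavity,
\[
\EE e^{J/2}=\int\sqrt{f(x_0)f(x)}\,dx\le\int f\Big(\frac{x_0+x}2\Big)dx=2^d .
\]
It follows that
\begin{equation}\label{eq:mode}
\log\|f\|_\infty+H(f)=\EE J\le C,
\end{equation}
and that $\EE e^{t(J-\EE J)}\le e^{Ct^2}$ for $|t|\le1/4$. The variable $\xi=-P_n\log f-H(f)$ is an average of $n$ independent copies of $J-\EE J$. So Lemma~\ref{lem:key}(ii) gives
\begin{equation}\label{eq:xi}
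H(\hf)=H(f)+\xi-\Lambda,\qquad\EE\xi=0,\qquad\EE\xi^2\le C/n,\qquad\EE e^{2\xi}\le e^{C/n}.
\end{equation}

Lemma~\ref{lem:key}(i), applied to linear functions, shows that $\hf$ has the same mean as the sample. Thus $M_k$ is a martingale. Applied to concave quadratics, it shows that $F_k|x|^2$ and $\Sigma_k(u)^2$ are supermartingales.

\begin{lemma}\label{lem:over}
For the log-concave model, $\overline\Lambda_n\le C\ell/\tau$.
\end{lemma}

\begin{proof}
For $d\le3$ this is equation (2) and Theorem S2 of \citet{feng}, where $\Lambda$ is denoted $d_X^2$; it builds on \citet{ks}. Let $d\ge4$. By affine invariance and \eqref{eq:envelope}, we may assume that $f=e^\varphi\le e^{-c|x|}$ and $|H(f)|\le C$. Define
\[
\Delta(t)=\sup_{K\text{ convex}}\big|(P_n-F)(K\cap\{\varphi\le t\})\big| .
\]
Then $\Delta(t)=\Delta(0)$ for $t\ge0$. We first show that
\begin{equation}\label{eq:Delta}
\EE\Delta(t)\le Ce^{\gamma t/2}/\tau\qquad\text{for }t\le0 .
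\end{equation}
Let $Y_1,\ldots,Y_N$ be uniform on a unit cube. By Corollary 1 of \citet{kdr}, the expected supremum over convex sets of the absolute difference between empirical and true probability is at most $CN^{-2/(d+1)}$. For independent random signs $\eta_i$, desymmetrization then gives
\[
\EE\sup_{K\text{ convex}}\Big|\sum_{i\le N}\eta_i1_K(Y_i)\Big|\le CN^\gamma+\sqrt N\le CN^\gamma .
\]
On the cube $z+[0,1)^d$ with $z\in\mathbb Z^d$, the function $f1\{\varphi\le t\}$ is at most $p_z=\min(e^t,Ce^{-c|z|})\le1$. The sample points in this cube with $\varphi\le t$ can therefore be generated by thinning $\mathrm{Binomial}(n,p_z)$ uniform points. By Jensen's inequality, deleting terms independently of the signs does not increase the expected supremum of a signed sum. Symmetrizing, summing over cubes and using the concavity of $N^\gamma$, we get
\[
\EE\Delta(t)\le\frac Cn\sum_z(np_z)^\gamma\le\frac C\tau\,e^{\gamma t/2}\sum_ze^{-c|z|},
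\]
which proves \eqref{eq:Delta}.

Let $\zeta(y)=\log(1+e^y)$. Concavity of the logarithm gives $\log(\hf/f)\le2\log\frac{\hf+f}{2f}$ and $F\log\frac{\hf+f}{2f}\le0$. Hence $\Lambda\le2(P_n-F)\zeta(\hphi-\varphi)$. On $\{f>0\}$ we have
\[
\zeta(\hphi-\varphi)=\iint\zeta''(s-t)\,1\{\hphi>s\}\,1\{\varphi\le t\}\,ds\,dt .
\]
The sets $\{\hphi>s\}$ are convex, and they are empty for $s\ge\widehat m:=\max\hphi$. Put $I=\int_{-\infty}^0\Delta(t)\,dt$. Since $\zeta''\ge0$ and $0\le\zeta'\le1$,
\[
\Lambda\le2\int\zeta'(\widehat m-t)\Delta(t)\,dt\le2I+2\zeta(\widehat m)\Delta(0).
\]
By \eqref{eq:mode} for $\hf$, Lemma~\ref{lem:key}(ii) and $\varphi\le0$,
\begin{equation}\label{eq:mhat}
\widehat m\le C+P_n\hphi\le C+\Lambda .
\end{equation}
So on the event $\{\Delta(0)\le1/4\}$ we have $\Lambda\le4I+C\Delta(0)$. By \eqref{eq:Delta}, this bound has mean at most $C/\tau$.

The complementary event has probability at most $e^{-cn}$, by \eqref{eq:Delta} and the bounded differences inequality. By Cauchy--Schwarz it now suffices to show that $\EE\Lambda^2\le Cn^2$. The first inequality in \eqref{eq:mhat} gives $\hphi(X_i)\ge\widehat m-Cn$ for each $i$. By concavity the same bound holds on the simplex $S$ spanned by $X_1,\ldots,X_{d+1}$. Since $\hf$ is a density,
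\[
0\le\Lambda\le\widehat m-P_n\varphi\le Cn+\log_+(1/\vol S)-P_n\varphi .
\]
The last term has bounded second moment by \eqref{eq:xi}. Also, $d!\vol S$ is the product over $i\le d$ of the distances from $X_{i+1}$ to the affine hull of $X_1,\ldots,X_i$. Each distance is less than $s$ with probability at most $Cs$, because any slab of width $2s$ has $F$-measure at most $Cs$. So $\log_+(1/\vol S)$ has bounded second moment too.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lc}(b)}

By affine equivariance, assume that $f_0$ is isotropic. Sum \eqref{eq:xi} over generations. Apply Markov's inequality to the sum of the nonnegative terms $\Lambda$, and Doob's inequality to the martingale formed by the terms $\xi$. By Lemma~\ref{lem:over}, for $t\ge1$,
\begin{equation}\label{eq:stab1}
\Pr\Big(\min_{j\le k}H(f_j)\le H(f_0)-t\Big)\le\frac{2k\overline\Lambda_n}t+\frac{Ck}{nt^2}\le\frac{Ck\ell}{\tau t}.
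\end{equation}
The maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{eq:stab2}
\Pr\Big(\sup_jF_j|x|^2\ge t\Big)\le d/t .
\end{equation}
So, outside an event of probability at most $d\epsilon^{1/d}\le C/\log(1/\epsilon)$, all covariance eigenvalues stay below $\epsilon^{-1/d}$. If in addition $\Sigma_j(u)\le\epsilon$ for a unit vector $u$, then the covariance of $f_j$ has determinant at most $\epsilon^2\epsilon^{-(d-1)/d}\le\epsilon$. For $\epsilon\le c$, \eqref{eq:entdet} then gives $H(f_j)\le H(f_0)-\frac14\log(1/\epsilon)$, and \eqref{eq:stab1} proves the claim. For $\epsilon>c$ the claim is trivial once $C$ is large enough.\qed

\section{One dimension: Proof of Theorem~\ref{thm:lc}(a) for $d=1$}\label{app:one}

Let $\Phi(f)=\sigma(f)e^{H(f)}$, where $\sigma(f)$ is the standard deviation. By \eqref{eq:entdet}, $\Phi(f)\asymp\sigma(f)^2$. It therefore suffices to prove that
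\begin{equation}\label{eq:contract1}
\EE_f\Phi(\hf)\le(1-c/\tau)\Phi(f)
\end{equation}
for every log-concave $f$. By equivariance we may take $f$ isotropic.

Let $\psi(x)=-x^2/2$, $\Gamma=(\hF-P_n)\psi\ge0$ and $S=P_nx^2$. Then $\sigma(\hf)^2\le\hF x^2=S-2\Gamma\le Se^{-2\Gamma/S}$. By \eqref{eq:xi} and Cauchy--Schwarz,
\begin{equation}\label{eq:ratio}
\frac{\Phi(\hf)}{\Phi(f)}\le Ye^{-\Lambda-\Gamma/S},\qquad\text{where}\quad Y=e^\xi\sqrt S\quad\text{and}\quad\EE Y\le e^{C/n}.
\end{equation}

We next bound $\Lambda+\Gamma$ from below. Put $w=n^{-1/5}$, so that $w^4=1/\tau$. With $b$ as in \eqref{eq:bump}, let $b_j(x)=w^2b(x/w-j)$ for $0\le j<\lfloor c/w\rfloor$. By \eqref{eq:envelope}, $c\le f\le C$ on the supports of these functions. Hence $\Var_F(b_j)\asymp w^5$ and $Fb_j^4\le Cw^9$. The variables $Z_j=(P_n-F)b_j$ therefore satisfy
\[
\EE Z_j^2\asymp w^5/n=w^{10},\qquad\qquad\EE Z_j^4\le3(\EE Z_j^2)^2+Cw^9/n^3\le Cw^{20}.
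\]
H\"older's inequality gives $\EE|Z_j|\ge cw^5$. So $G=\sum_j|Z_j|$ has $\EE G\ge cw^4$ and $\EE G^2\le Cw^8$. By the Paley--Zygmund inequality, $\Pr(G\ge c_1w^4)\ge c$ for a constant $c_1\in(0,1)$.

Take $g=(c_1/2)\sum_j\operatorname{sign}(Z_j)\,b_j$. Then $|g|\le c_1w^2/2$ and $|g''|\le1$, so $\psi+g$ is concave. On the event $\{G\ge c_1w^4\}$, inequality \eqref{eq:key} gives
\[
\Lambda+\Gamma\ \ge\ \frac{c_1}2G-\frac{c_1^2}4w^4\ \ge\ \frac{c_1^2}{4\tau}.
\]
By Chebyshev's inequality, $1/2\le S\le2$ and $\xi\ge-1$ with probability at least $1-C/n$. So the nonnegative variable $Y(1-e^{-\Lambda-\Gamma/S})$ exceeds $c/\tau$ with probability at least $c$. Taking expectations in \eqref{eq:ratio} gives $\EE\Phi(\hf)/\Phi(f)\le e^{C/n}-c/\tau$. Since $\tau=o(n)$, this proves \eqref{eq:contract1}.\qed

\section{Higher dimensions: Proof of Theorem~\ref{thm:lc}(a) for $d\ge2$}\label{app:multi}

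For a compact convex set $K$, let $h_K(v)=\max_{x\in K}\langle x,v\rangle$, and define the cap
\[
K(v,t)=\{x\in K:\langle x,v\rangle>h_K(v)-t\}.
\]
Let $Z$ be a standard Gaussian vector in $\RR^d$, independent of the process. We first show that a cap in a randomly perturbed direction is small, whatever the shape of $K$.

\begin{lemma}\label{lem:cap}
Let $K\subset\{|x|\le\rho\}$, and let $v=u+\lambda Z$ with $u\in\RR^d$ and $\lambda>0$. For $t>0$ and $p\in(0,1)$, with probability at least $1-p$,
\[
\vol K(v,t)\le C_p\,\frac{t^{(d+1)/2}}{|v|}\Big(\frac\rho\lambda\Big)^{(d-1)/2},
\]
where $C_p$ depends only on $p$ and $d$.
\end{lemma}

\begin{proof}
Let $e$ be a coordinate vector and $s>0$. For $x,y\in K(v,t)$ we have $\langle x,v+se\rangle\le h_K(v+se)$ and $\langle y,v-se\rangle\le h_K(v-se)$. Adding these gives
\[
s\langle x-y,e\rangle\le h_K(v+se)+h_K(v-se)-2h_K(v)+2t .
\]
The function $h_K$ is $\rho$-Lipschitz. By Gaussian integration by parts, the second derivative of $s\mapsto\EE h_K(v+se)$ is at most $\rho/\lambda$. So the expected width of the cap along $e$ is at most $s\rho/\lambda+2t/s$. Taking $s=\sqrt{t\lambda/\rho}$ and summing over coordinates, we get
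\[
\EE\diam K(v,t)\le3d\sqrt{t\rho/\lambda}.
\]
The cap lies in a slab of thickness $t/|v|$, so its volume is at most $C(t/|v|)(\diam K(v,t))^{d-1}$. Markov's inequality finishes the proof.
\end{proof}

Let $K_j$ be the support of $f_j$. For $j\ge1$ it is the convex hull of a sample from $f_{j-1}$, so the sets $K_j$ decrease. Write $h_j=h_{K_j}$ and $\rho_j=\max_{x\in K_j}|x|$. A set of probability at most $1/(2n)$ is missed by the next sample with probability at least $1/2$. Hence, for $j\ge1$ and any $v$ and $t$,
\begin{equation}\label{eq:miss}
F_j(K_j(v,t))\le\frac1{2n}\quad\Longrightarrow\quad\EE[h_j(v)-h_{j+1}(v)\mid f_j]\ge\frac t2 .
\end{equation}

Assume that $f_0$ is isotropic, fix a unit vector $u$, and put $L=\lfloor\tau/\ell\rfloor$. We analyze one block of $2L+1$ generations.

\paragraph{Step 1: the densities stay regular.}
By \eqref{eq:stab1}, \eqref{eq:stab2} and \eqref{eq:entdet}, the constants can be chosen so that, with probability at least $0.9$, the following holds for all $j\le2L+1$: $|M_j|\le C$ and all covariance eigenvalues of $f_j$ lie in $[c,C]$. Let $\theta$ be the first $j$ at which this fails. For $j<\theta$, \eqref{eq:envelope} gives
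\begin{equation}\label{eq:regular}
f_j(x)\le Ce^{-c|x|}\qquad\text{and}\qquad\Sigma_j(u)\ge c .
\end{equation}
Also $\Pr(\rho_1>\tau)\le Cne^{-c\tau}\le0.1$.

\paragraph{Step 2: the support shrinks to radius $O(\ell)$.}
For $j\ge1$, let $E_j=\{\theta>j,\ \rho_1\le\tau\}$ and $G_j=\EE_Zh_j(Z)$. Considering a longest segment in $K_j$, we see that
\[
\diam K_j/\sqrt{2\pi}\le G_j\le\sqrt d\,\rho_j .
\]
Condition on a past in $E_j$. Choose a unit vector $e$ with $\rho_je\in K_j$. The event $\{\langle Z,e\rangle\ge1,\ |Z|\le2\}$ has a probability $p_0>0$ depending only on $d$, and on it $h_j(Z)\ge\rho_j$. Put $t=c_1\rho_j^2/\tau$ with $c_1\le1/2$, so that $t\le\rho_j/2$. On this event, $K_j(Z,t)\subset\{|x|>\rho_j/4\}$. Apply Lemma~\ref{lem:cap} to $v=Z$ with $p=p_0/2$, and use \eqref{eq:regular}. With probability at least $p_0/2$ over $Z$,
\[
F_j(K_j(Z,t))\le Ce^{-c\rho_j}t^{(d+1)/2}\rho_j^{(d-1)/2}
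=\frac{Cc_1^{(d+1)/2}}n\,\rho_j^{(3d+1)/2}e^{-c\rho_j}\le\frac1{2n},
\]
provided that $c_1$ is small. By \eqref{eq:miss} and $h_{j+1}\le h_j$, on $E_j$ we have
\[
\EE[G_{j+1}\mid f_j]\le G_j-c\rho_j^2/\tau\le G_j-cG_j^2/\tau .
\]
The events $E_j$ decrease. By Jensen's inequality, the numbers $y_j=\EE[G_j1_{E_j}]$ therefore satisfy $y_{j+1}\le y_j-cy_j^2/\tau$. So $1/y_j$ increases by at least $c/\tau$ at each step, and $y_{L+1}\le C\tau/L\le C\ell$.

On $E_{L+1}$ we have $\rho_{L+1}\le|M_{L+1}|+\diam K_{L+1}\le C+CG_{L+1}$. Put $\rho=C_1\ell$ with $C_1$ large. Markov's inequality gives $\Pr(E_{L+1},\ \rho_{L+1}>\rho)\le0.1$. Together with Step 1, this shows that
\begin{equation}\label{eq:good}
\Pr(\cA,\ \theta>2L+1)\ge0.7,\qquad\text{where}\quad\cA=\{\theta>L+1,\ \rho_{L+1}\le\rho\}.
\end{equation}

\paragraph{Step 3: the support recedes in direction $u$.}
For $\lambda>0$ to be chosen, let $\Psi_j=\EE_Zh_j(u+\lambda Z)$. This sequence is non-increasing. On $\cA$, for $j\ge L+1$, convexity and the Lipschitz property of $h_j$ give
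\begin{equation}\label{eq:sandwich}
h_j(u)\le\Psi_j\le h_j(u)+\sqrt d\,\lambda\rho .
\end{equation}
Let $L+1\le j\le2L$, and condition on a past in $\cA\cap\{\theta>j\}$. With probability at least $1/2$ we have $|u+\lambda Z|\ge1$. Put $t=c_2(\lambda/\rho)^\gamma/\tau$. By Lemma~\ref{lem:cap} with $p=1/4$ and by \eqref{eq:regular}, with probability at least $1/4$ over $Z$,
\[
F_j(K_j(u+\lambda Z,t))\le Ct^{(d+1)/2}(\rho/\lambda)^{(d-1)/2}=\frac{Cc_2^{(d+1)/2}}n\le\frac1{2n},
\]
provided that $c_2$ is small. By \eqref{eq:miss}, $\EE[\Psi_j-\Psi_{j+1}\mid f_j]\ge t/8$. Summing over the $L$ values of $j$ and using \eqref{eq:good} and \eqref{eq:sandwich}, we get
\[
\EE\big[(h_{L+1}(u)-h_{2L+1}(u))1_\cA\big]\ \ge\ \frac c\ell\Big(\frac\lambda\rho\Big)^\gamma-\sqrt d\,\lambda\rho .
\]
Choose $\lambda=c_3\ell^{-(3d+1)/2}$. The right side becomes $(c\,c_3^\gamma-Cc_3)\,\ell^{-(3d-1)/2}$. Since $\gamma<1$, a small $c_3$ gives
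\begin{equation}\label{eq:gain}
\EE\big[(h_{L+1}(u)-h_{2L+1}(u))1_\cA\big]\ \ge\ c\,\ell^{-(3d-1)/2}.
\end{equation}

\paragraph{Step 4: contraction.}
Let $B_j=h_j(u)+h_j(-u)$ be the width of $K_j$ in direction $u$, where $B_0=\infty$ is allowed. Note that $\Sigma_j(u)\le B_j$. Put $A=C_2\ell\ge1$ and
\[
\Phi_j=\min\big(B_j^2,\ A^2\Sigma_j(u)^2\big),\qquad\text{so that}\qquad\Sigma_j(u)^2\le\Phi_j\le A^2\Sigma_j(u)^2 .
\]
Since $B_j$ is non-increasing and $\Sigma_j(u)^2$ is a supermartingale, $\Phi_j$ is a supermartingale. By \eqref{eq:regular}, we can choose $C_2$ so that $c\le B_{L+1}\le2\rho\le A\Sigma_{L+1}(u)$ on $\cA$. Then, on $\cA$,
\[
\Phi_{L+1}-\Phi_{2L+1}\ \ge\ B_{L+1}^2-B_{2L+1}^2\ \ge\ c\,\big(h_{L+1}(u)-h_{2L+1}(u)\big).
\]
The event $\cA$ is determined by generation $L+1$, so we can use the supermartingale property on its complement. By \eqref{eq:gain} and $\Phi_0\le A^2$,
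\[
\EE\Phi_{2L+1}\ \le\ \Phi_0-c\,\ell^{-(3d-1)/2}\ \le\ \big(1-c\,\ell^{-(3d+3)/2}\big)\Phi_0 .
\]
By affine equivariance and homogeneity in $u$, the inequality between the outer terms holds for every log-concave $f_0$ and every $u$, with the same $A$. So it can be iterated over successive blocks. After $\lceil C\ell^{(3d+3)/2}\log(eA^2)\rceil$ blocks we obtain
\[
\EE\,\Sigma_{k_*}(u)^2\le\sigma_0(u)^2/e,\qquad\text{where}\qquad k_*\le C\tau\ell^{(3d+3)/2}\le C\tau\ell^6 .
\]
The last inequality holds because $\ell=1$ for $d\ge4$. The time $k_*$ does not depend on $f_0$ or $u$. The Markov and supermartingale properties now give $\EE\,\Sigma_k(u)^2\le\sigma_0(u)^2e^{-\lfloor k/k_*\rfloor}$ for all $k$.\qed

\section{Collapse time and limit: Proof of Corollary~\ref{cor:lc}}

Assume that $f_0$ is isotropic. By Theorem~\ref{thm:lc}(b), for $\epsilon\le c$ we have
\begin{equation}\label{eq:survive}
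\Pr\Big(T_-(\epsilon)>c\,\frac\tau\ell\log\frac1\epsilon\Big)\ge\frac12 ,
\end{equation}
which gives the lower bound on $\EE T_-(\epsilon)$. If $T_+(\epsilon)>k$, then the covariance of $f_k$ has trace greater than $\epsilon^2$. Theorem~\ref{thm:lc}(a) therefore gives
\[
\Pr(T_+(\epsilon)>k)\le\min\big(1,\ C\epsilon^{-2}e^{-ck/(\tau\ell^6)}\big).
\]
Summing over $k$ gives the upper bound on $\EE T_+(\epsilon)$.

The expected traces are summable, so the covariance of $f_k$ tends to zero almost surely. Since $M_{k+1}$ is the mean of $n$ samples from $f_k$, the martingale $M_k$ has increments with $\EE\langle M_{k+1}-M_k,u\rangle^2=\EE\,\Sigma_k(u)^2/n$. It is thus bounded in $L^2$, and it converges almost surely and in $L^2$ to some $M_\infty$. Hence $F_k$ converges weakly to the point mass at $M_\infty$, and
\[
\EE\langle M_\infty-M_0,u\rangle^2=\frac1n\sum_{k\ge0}\EE\,\Sigma_k(u)^2 .
\]
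The sum is at most $C\tau\ell^6\sigma_0(u)^2$ by Theorem~\ref{thm:lc}(a). It is at least $c(\tau/\ell)\sigma_0(u)^2$ by \eqref{eq:survive} with a fixed small $\epsilon$.\qed

\end{document}
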